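# Bregman Denoising Is Shifted Proximal Denoising after Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study maximum likelihood estimation in an exponential family with an arbitrary convex penalty. Sharp risk formulas are usually obtained by confining the estimator to a region where the Fisher information is nearly constant, which takes at least as many samples as the effective dimension. We show that this localization is unnecessary. In every log-concave family of dimension $d$, and for every convex penalty, the estimator is approximated by a proximal denoiser with a deterministic shift once $n\gg\log^2 d$, provided the predicted risk is polynomial in $d$. Under a one-dimensional regularity condition on the bias, its Kullback–Leibler risk on an event of high probability equals, to first order, a noiseless Bregman bias plus a proximal variance. We also bound the risk by the Gaussian distance to the subdifferential, with the sharp constant and one deterministic correction, and show that the correction is necessary. The results extend to precision matrices and to Poisson counts.**

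## I. Introduction

The effect of a convex penalty on Gaussian noise is well understood. For other exponential families, one would like to know whether the same geometric quantities determine the error, and how many samples are needed before they do. This paper addresses both questions.

### A. Proximal and Bregman Denoising

The proximal denoiser is $\operatorname{prox}_f(y)=\operatorname{argmin}_\theta \frac12\|\theta-y\|^2+f(\theta)$. Its mean squared error at $\theta_0$ under Gaussian noise $z$ is at most $\mathbb E\operatorname{dist}^2(z,\partial f(\theta_0))$, and this is sharp at low noise [2]. For a constraint, the bound is the statistical dimension [3] of the tangent cone times the noise variance.

Jalali, Saunderson, Fazel and Hassibi [1] asked for the analogue in an exponential family with log-partition function $\Psi$. Given $x_0+z$, where $x_0=\nabla\Psi(\theta_0)$, their *Bregman denoiser* is

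$$\widehat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \Psi(\theta)-\langle x_0+z,\theta\rangle+f(\theta).\tag{1}$$

This is the penalized maximum likelihood estimator when $x_0+z$ is the mean of $n$ samples. With $\mathcal F_0=\nabla^2\Psi(\theta_0)$, they obtained

$$\|\widehat\theta-\theta_0\|_{\mathcal F_0}\le \operatorname{dist}_{\mathcal F_0^{-1}}(z,\partial f(\theta_0))+O(\|\widehat\theta-\theta_0\|^2).\tag{2}$$

### B. The Local Regime

The remainder in (2) can be neglected when the error is already small. The same restriction underlies the general theory of likelihood estimators in growing dimension. Examples are the expansions of Portnoy [4] and Spokoiny [6], [7], the risk bounds of Kakade et al. [5] and Ostrovskii and Bach [8], and Koltchinskii's results for log-concave families [9]. These works cover many models that we do not, but they need $n$ to exceed the dimension, the sparsity, or an effective dimension.

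Below that sample size, the Fisher matrices at $\widehat\theta$ and $\theta_0$ need not be comparable. Coordinatewise arguments can handle special models and penalties. We know of no earlier sharp result in this regime for general convex penalties.

### C. Our Contribution

Assume that $\Psi$ is of Legendre type and smooth, with positive definite Hessian on its open domain. This holds in every regular minimal exponential family. Let $\phi$ be its conjugate and $\mathtt D_\Psi$ its Bregman divergence, so that $\mathtt D_\Psi(\theta,\theta')=\mathrm{KL}(p_{\theta'}\|p_\theta)$. Let $f$ be closed, convex, bounded below, and finite somewhere on $\operatorname{dom}\Psi$. Assume that $\mathbb Ez=0$ and that (1) has a solution almost surely. The latter is automatic in log-concave families.

After an affine change of variables and subtraction of an affine function,

$$\theta_0=x_0=0,\qquad \Psi(0)=0,\qquad \mathcal F_0=I .$$

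All Euclidean norms below are therefore Fisher norms. In these coordinates $\mathtt D_\Psi(\theta,\theta_0)=\Psi(\theta)$ and $\mathtt D_\Psi(\theta_0,\theta)=\phi(\nabla\Psi(\theta))$. Their sum is the symmetrized divergence of [1],
$$J(\theta)=\langle\theta,\nabla\Psi(\theta)\rangle .$$

We use two conditions, with constants $\kappa,s>0$.

**(C1)** For all $\theta$ in the interior of the domain, with $H=\nabla^2\Psi(\theta)$,
$$\|(H-I)(H+I)^{-1}\|_F^2\le\kappa^2J(\theta).$$

**(C2)** There is a random vector $\tilde z$ with $\mathbb E[\tilde z\mid z]=z$ that satisfies the Poincaré inequality $\operatorname{Var}g(\tilde z)\le s^2\,\mathbb E\|\nabla g(\tilde z)\|^2$ for locally Lipschitz $g$.

Condition (C1) allows the Fisher matrix to change arbitrarily, but only in about $\kappa^2J(\theta)$ directions. In (C2) one should think of $\tilde z=z$; the extra freedom accommodates discrete data. The small parameter is
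$$\rho=\kappa s .$$
In every log-concave family $\rho\le C/\sqrt n$. Throughout, $C$ denotes a universal constant.

Let $f_{\rm av}$ be the convex function with $\operatorname{prox}_{f_{\rm av}}(c)=\mathbb E\operatorname{prox}_f(c+\tilde z)$ (see Lemma 5). Define

$$\theta_*=\operatorname*{argmin}_\theta\ \Psi(\theta)+f_{\rm av}(\theta),\qquad x_*=\nabla\Psi(\theta_*),\qquad b_*=x_*-\theta_* .$$

Thus $\theta_*$ is a Bregman denoiser applied to *noiseless* data. The *shifted proximal denoiser* is

$$\theta^\flat=\operatorname{prox}_f(\tilde z-b_*),\tag{3}$$

and its mean is $\theta_*$. Put

$$V=\mathbb E\|\theta^\flat-\theta_*\|^2,\qquad R=J(\theta_*)+V,\qquad \omega=\mathbb E\langle\tilde z-z,\theta^\flat\rangle .$$

We write $\overline Y=\mathbb E[Y\mid z]$ and $\mathbb E[Y;\mathcal E]=\mathbb E[Y1_{\mathcal E}]$. Every event $\mathcal E$ below is determined by $z$. If $\tilde z=z$, then $\omega=0$ and the bars can be ignored.

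**Theorem 1 (Approximation):** Assume (C1) and (C2). Let $0<\varepsilon\le\frac12$ and $\rho\le\varepsilon^2/100$, and suppose that $\delta:=\kappa^2Re^{-\varepsilon/(10\rho)}\le\varepsilon$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that

$$\mathbb E\Big[\Big(\mathtt D_\Psi\big((1-\varepsilon)\overline{\theta^\flat},\widehat\theta\big)-\varepsilon J(\widehat\theta)\Big)_+;\mathcal E\Big]\le8\varepsilon R+\omega .$$

When $\omega=0$, the divergence between the two estimators is thus a small fraction of their divergences from the truth. A local analysis needs $\kappa^2R\lesssim1$. Here $\kappa^2R$ may be exponentially large in $1/\rho$.

To describe the risk, define

$$A(a)=\mathtt D_\Psi(\nabla\phi(ax_*),\theta_0)+\tfrac a2V,\qquad B(a)=\mathtt D_\Psi(\theta_0,a\theta_*)+\tfrac a2V,$$

with value $+\infty$ when the dilated point leaves the interior of its domain. Both functions are nondecreasing for $a\geq 0$, and $A(1)+B(1)=R$.

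**Theorem 2 (Risk Formula):** Assume (C1) and (C2). Let $0<\alpha\le\frac12$, $\varepsilon=\alpha^2/10$ and $S=A(1+\alpha)+B(1+\alpha)$. Suppose that $\rho\le\varepsilon^2/100$ and $\delta:=4\kappa^2Se^{-\varepsilon/(10\rho)}\le\varepsilon$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that, with $\eta=\alpha S+2\omega/\alpha$,

$$\begin{aligned}
A(1-\alpha)-\eta&\le\mathbb E[\mathtt D_\Psi(\widehat\theta,\theta_0);\mathcal E]\le A(1+\alpha)+\eta,\\
B(1-\alpha)-\eta&\le\mathbb E[\mathtt D_\Psi(\theta_0,\widehat\theta);\mathcal E]\le B(1+\alpha)+\eta .
\end{aligned}$$

The next result replaces the random remainder in (2) by a deterministic one.

**Theorem 3 (Distance to the Subdifferential):** Assume (C1) and (C2), and let $0<\varepsilon\le\frac12$ and $\rho\le\varepsilon^2/100$. Suppose $\partial f(\theta_0)\neq\emptyset$, and let $\Pi$ be the projection onto it. For any $b\in\mathbb R^d$, put $w=(\tilde z-\Pi(\tilde z-b))/(1-\varepsilon)$ and $v=\mathbb Ew$. Then

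$$\mathbb E[\mathtt D_\Psi(\theta_0,\widehat\theta);\mathcal E]\le E_b:=\tfrac12\mathbb E\|w\|^2+\Big(\phi(v)-\tfrac12\|v\|^2\Big)\tag{4}$$

for an event $\mathcal E$ of probability at least $1-\kappa^2E_be^{-\varepsilon/(10\rho)}$.

For $b=0$, the first term in (4) is $\mathbb E\operatorname{dist}^2(\tilde z,\partial f(\theta_0))/(2(1-\varepsilon)^2)$.

Call the bias *$(M,\alpha)$-regular* if $t\mapsto\Psi(t\theta_*)$ and $t\mapsto\phi(tx_*)$ each have a second derivative on $[0,1+\alpha]$ whose maximum is at most $M$ times its minimum. Both segments are required to lie in the interiors of the domains.

**Corollary 4 (Log-Concave Families):** Suppose the sufficient statistic has a log-concave density on $\mathbb R^d$, and $z$ is the centered mean of $n$ samples. Then (C1) and (C2) hold with $\tilde z=z$, $\kappa\le C$ and $\rho\le C/\sqrt n$. Moreover, for $\alpha,\varepsilon,\delta\in(0,\frac12]$:

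(a) If the bias is $(M,\alpha)$-regular and $n\ge C\alpha^{-8}\log^2((2+MR)/\delta)$, then on an event $\mathcal E$ of probability at least $1-\delta$,
$$\Big|\,\mathbb E[\mathtt D_\Psi(\widehat\theta,\theta_0);\mathcal E]-\mathtt D_\Psi(\theta_*,\theta_0)-\tfrac12V\Big|\le7M\alpha R .$$
The same holds with the arguments of both divergences reversed.

(b) If $n\ge C\varepsilon^{-4}\log^3(d/(\varepsilon\delta))$, then Theorem 3 holds with *Gaussian* noise $\tilde z\sim\mathcal N(0,(1+\varepsilon)^2I/n)$, after adding $\delta$ to the failure probability.

For a constraint whose tangent cone at $\theta_0$ has statistical dimension $k$, part (b) with $b=0$ reads
$$\mathbb E[\mathtt D_\Psi(\theta_0,\widehat\theta);\mathcal E]\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\frac{k}{2n}+\phi(v)-\frac12\|v\|^2 .$$

Theorems 1–3 are proved in Section V, and Corollary 4 in Appendices A and C.

## II. Background

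### A. Legendre Functions

We use standard facts from [15]. The gradients $\nabla\Psi$ and $\nabla\phi$ are inverse bijections between the interiors of the domains, and they blow up at the boundaries. With $q=\frac12\|\cdot\|^2$, we have $\operatorname{prox}_f=\nabla(f+q)^*$. The map $\operatorname{prox}_\Psi$ has Jacobian $(I+H)^{-1}$, where $H$ is the Hessian at the image point.

Conjugation replaces $H$ by $H^{-1}$ and preserves $J$. Hence *(C1) holds for $\phi$ with the same $\kappa$*. Lemmas 9 and 10 and Proposition 11 below apply to $\phi$ as well as to $\Psi$.

### B. Log-Concave Measures

Let $c_P$ be the supremum of the Poincaré constants of isotropic log-concave measures on $\mathbb R^d$. The Kannan–Lovász–Simonovits conjecture states that $c_P\le C$. It is proved by Bizeul, Klartag and Lehec [11, Theorem 1.1], using a criterion of Song and Zhang. Klartag's earlier bound $c_P\le C\log d$ [12] could be used instead, at the cost of more logarithms. Theorems 1–3 use neither result.

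### C. The Averaged Penalty

Averages of proximal maps are proximal maps, as Moreau observed [14]. We need the following form.

**Lemma 5:** The function $f_{\rm av}$ exists, $\theta_*$ exists and is unique, and $\mathbb E\theta^\flat=\theta_*$.

*Proof.* Let $h(m)$ be the infimum of $\mathbb E[f(\Delta)+q(\Delta-m)-\langle\tilde z,\Delta\rangle]$ over square-integrable $\Delta$ with mean $m$. Then $h$ is convex, and $\inf f-\mathbb Eq(\tilde z)\le h\le f$. Maximizing pointwise over $\Delta$ gives $(h+q)^*(c)=\mathbb E(f+q)^*(c+\tilde z)$. Differentiating shows that the closure of $h$ can serve as $f_{\rm av}$.

The function $\Psi+f_{\rm av}$ is proper, closed, coercive and strictly convex, so it has a unique minimizer. The optimality condition $-x_*\in\partial f_{\rm av}(\theta_*)$ says that $\theta_*=\operatorname{prox}_{f_{\rm av}}(-b_*)$. ■

## III. Interpretations and Limits

### A. Curvature Enters through the Bias

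By Corollary 4(a), the fluctuations contribute to the risk as if $\Psi$ were quadratic. The non-quadratic part of $\Psi$ enters only through the deterministic point $\theta_*$.

Suppose $f$ is sublinear around $\theta_0$, as for a cone with apex $\theta_0$. Then $\operatorname{prox}_f=I-\Pi$, and the choice $b=b_*$ gives $(1-\varepsilon)w=\theta^\flat+b_*$. The bound (4) becomes
$$\phi\big(x_*/(1-\varepsilon)\big)+\frac{V}{2(1-\varepsilon)^2},$$
which equals $B(1)$ at $\varepsilon=0$. So (4) is attained to first order in the setting of Corollary 4(a).

### B. The Correction Is Necessary

**Proposition 6:** Let $n,d\to\infty$. There are log-concave families and conic constraints for which $\mathbb E\operatorname{dist}^2(z,\partial f(\theta_0))\le34$, while $\mathtt D_\Psi(\theta_0,\widehat\theta)\ge(d-1)/(8n)$ with probability tending to one.

*Proof.* Take one centered exponential coordinate and $d-1$ Gaussian coordinates, so that $\Psi(t,y)=-t-\log(1-t)+q(y)$. Write $z=(z_1,z')$, put $\beta=\frac14\sqrt{(d-1)/n}$, and let $f$ be the indicator of the cone $K=\{t\le-\beta\|y\|\}$. Then
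$$\operatorname{dist}(z,\partial f(0))=\sup_{\theta\in K,\ \|\theta\|\le1}\langle z,\theta\rangle\le|z_1|+\|z'\|/\beta,$$
which gives the first claim.

Since $K$ is a cone, $\langle z,\widehat\theta\rangle=J(\widehat\theta)$. Hence $\mathtt D_\Psi(\theta_0,\widehat\theta)=\max_{\theta\in K}\{\langle z,\theta\rangle-\Psi(\theta)\}$. With probability tending to one, $z_1\le\frac12$ and $\|z'\|\ge\frac72\beta$. The point $(-2\beta^2,2\beta z'/\|z'\|)$ then has value at least $7\beta^2-\beta^2-4\beta^2=2\beta^2$. ■

The uncorrected Fisher bound can therefore fail by a factor of order $d/n$.

### C. What Is Not Settled

Some logarithm is necessary in Theorem 1. Take independent exponential coordinates and $f=0$, so that $\theta^\flat=z$. Each $z_i$ exceeds $2$ with probability at least $e^{-3n}$. If $n\le\frac14\log d$, then $(1-\varepsilon)\theta^\flat\notin\operatorname{dom}\Psi$ with probability tending to one. We do not close the gap between $\log d$ and $\log^2d$.

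Our upper bounds do not control the loss outside $\mathcal E$. The two sides of Theorem 2 can be far apart when the bias is not regular. We also have no useful bound on $\rho$ for dependent discrete models such as the Ising model.

## IV. Examples: Precision Matrices and Photon Counts

Let $S_n$ be the sample covariance of $n$ draws from $\mathcal N(0,\Sigma_0)$ in $\mathbb R^p$. The main example of [1], now with a general penalty, is
$$\widehat\Omega=\operatorname*{argmin}_\Omega\ -\log\det\Omega+\langle S_n,\Omega\rangle+f(\Omega).$$

**Proposition 7:** For $n\ge p+1$, conditions (C1) and (C2) hold with $\tilde z=z$, $\kappa^2=(p+1)/2$ and $\rho\le C\sqrt{p/n}$.

At fixed accuracy and polynomially bounded risk, Theorems 1–3 therefore apply once $n\gtrsim p\log^2p$. The effective dimension may be of order $p^2$, and $\Sigma_0\succ0$ is arbitrary. Here $\phi(v)=-\operatorname{tr}v-\log\det(I-v)$. So the correction in (4) is at most $\|v\|_{\rm op}\mathbb E\|w\|^2$ whenever $\|v\|_{\rm op}\le\frac12$, however large $\|v\|_F$ is.

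Next, observe $d$ independent Poisson counts with means $\mu_i\ge\mu\ge1$. Let $f$ be a coercive convex penalty on the log-intensities. This includes norm-penalized Poisson regression with any design.

**Proposition 8:** Let $\tilde z$ be obtained by adding independent uniform variables on $[-\frac12,\frac12]$ to the counts. Then (C1) and (C2) hold with $\kappa^2=1/(2\mu)$ and $\rho\le C/\sqrt\mu$. Moreover $\omega\le\mathrm{df}/(8\mu)$, where $\mathrm{df}=\mathbb E\operatorname{div}\operatorname{prox}_f(\tilde z-b_*)\le d$.

Both proofs are in Appendix B. In these examples regularity of the bias has a simple meaning. Suppose the eigenvalues of the precision matrix at $\theta_*$ relative to the truth, or the ratios of intensities, lie in $[1/K,K]$. Differentiating term by term shows that the bias is $(16K^4,\alpha)$-regular for $\alpha\le1/(2K)$.

## V. Proof of Main Result

There are four ingredients. The central one is Proposition 11, which bounds $\Psi$ at a random point far outside the region where Taylor expansion applies.

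*a) A local estimate:*

**Lemma 9:** If $\|r\|\le1/(5\kappa)$, then $\Psi(r)\le\|r\|^2$.

*Proof.* Follow the segment $tr$ from $t=0$. As long as it stays in the interior of the domain with $J(tr)\le1/(9\kappa^2)$, (C1) gives $H\preceq2I$. Then $\|\nabla\Psi(tr)\|\le2\|r\|$ and $J(tr)\le2\|r\|^2<1/(9\kappa^2)$. The first bound keeps the segment from reaching the boundary, and the second keeps $J$ below the threshold. Thus $H\preceq2I$ up to $t=1$. ■

*b) A splitting step:* We use Minty's parametrization [13] of the graph of $\nabla\Psi$. A random vector is called $\ell$-Lipschitz if it is an $\ell$-Lipschitz function of $\tilde z$.

**Lemma 10:** Let $m\in\operatorname{int}\operatorname{dom}\Psi$, and let $W$ be centered and $\ell$-Lipschitz. There are a vector $y$ and a centered $\ell$-Lipschitz $N$ such that $U=m+W-N$ satisfies $\nabla\Psi(U)=y+W+N$. Moreover,
$$\mathbb EJ(U)\le\langle m,y\rangle+\mathbb E\|W\|^2,\qquad \mathbb E\|N\|^2\le\ell^2\rho^2\,\mathbb EJ(U).\tag{5}$$

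*Proof.* Let $G(c)=\mathbb E(\Psi+q)^*(c+2W)$. Jensen's inequality gives $G\ge(\Psi+q)^*$, so $G^*\le\Psi+q$ is finite near $m$. Choose $c\in\partial G^*(m)$. Then $U=\operatorname{prox}_\Psi(c+2W)$ has mean $\nabla G(c)=m$.

Set $N=m+W-U$ and $y=c-m$. Then $\nabla\Psi(U)=c+2W-U=y+W+N$, and
$$\mathbb EJ(U)=\langle m,y\rangle+\mathbb E\|W\|^2-\mathbb E\|N\|^2 .$$

As a function of $W$, the vector $N$ has Jacobian
$$I-2(I+H)^{-1}=(H-I)(H+I)^{-1},\qquad H=\nabla^2\Psi(U).$$
Its operator norm is at most one, so $N$ is $\ell$-Lipschitz. Apply (C2) to each coordinate of $N$, sum, and use (C1). This gives the second bound in (5). ■

*c) Quadratic behavior at random points:*

**Proposition 11:** Let $0<\varepsilon\le\frac12$ and $\rho\le\varepsilon^2/100$. Let $Y$ be $2$-Lipschitz, and suppose that
$$E=\Psi(\mathbb EY)+\tfrac12\mathbb E\|Y-\mathbb EY\|^2$$
is finite. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le\kappa^2Ee^{-\varepsilon/(10\rho)}$ and
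$$\mathbb E\big[\Psi((1-\varepsilon)\overline Y);\mathcal E\big]\le E .$$

*Proof.* Put $a=1-\varepsilon/2$, $m=a\mathbb EY$, $W=aY-m$, $\sigma^2=\mathbb E\|W\|^2$ and $Q=10E/\varepsilon$. Then $m$ is interior to the domain, and $\sigma^2\le2E\le Q/5$.

*Step 1: the main term.* For $u\in\mathbb R$ and square-integrable $U'$, define
$$F(U',u)=\mathbb E\big[\Psi(U')+q(\mathbb EU'+2uW-U')\big].$$
Let $U_u,N_u,y_u$ be given by Lemma 10 for the pair $(m,uW)$. The vector $m+2uW-U_u=uW+N_u$ is the centered part of $\nabla\Psi(U_u)$. Adding the gradient inequalities for $\Psi$ and $q$ therefore gives
$$F(U',u')\ge F(U_u,u)+\langle y_u,\mathbb EU'-m\rangle+2(u'-u)\,\mathbb E\langle W,uW+N_u\rangle\tag{6}$$
for all $U'$ and $u'$.

Let $u\in[0,1]$. In (6), take $u'=u$ and the constant $U'=\mathbb EY=m/a$. Since $F\ge0$,
$$(1/a-1)\langle y_u,m\rangle\le\Psi(\mathbb EY)+2\sigma^2\le4E .$$
Hence $\langle y_u,m\rangle\le8E/\varepsilon$. By (5) and the Cauchy–Schwarz inequality,
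$$\mathbb EJ(U_u)\le Q,\qquad \mathbb E\|N_u\|^2\le4\rho^2Q,\qquad |\mathbb E\langle W,N_u\rangle|\le\rho Q .\tag{7}$$

Now take $U'=U_{u'}$ in (6). This shows that $\Phi(u)=F(U_u,u)$ is convex on $\mathbb R$, with subgradient $2u\sigma^2+2\mathbb E\langle W,N_u\rangle$ at $u$. Since $\Phi(0)=\Psi(m)$, integration gives
$$\Phi(1)\le\Psi(m)+\sigma^2+2\rho Q .$$
On the other hand, $\Phi(1)=\mathbb E\Psi(U_1)+\mathbb Eq(W+N_1)\ge\mathbb E\Psi(U_1)+\sigma^2/2-\rho Q$. Thus
$$\mathbb E\Psi(U_1)\le\Psi(m)+\sigma^2/2+3\rho Q\le aE+3\rho Q .\tag{8}$$

*Step 2: the remainder.* The vector $N_1$ is small relative to $\sqrt Q$, but it may still be too large for Lemma 9. We therefore split it repeatedly.

Let $W_1=N_1/(4\rho)$. It is centered and $1/(2\rho)$-Lipschitz, and $\mathbb E\|W_1\|^2\le Q/4$ by (7). Lemma 10 for the pair $(0,W_j)$ gives $W_j=T_j+W_{j+1}$, where $W_{j+1}$ is again centered and $1/(2\rho)$-Lipschitz. By (5) and $\Psi\le J$,
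$$\mathbb E\Psi(T_j)\le\mathbb E\|W_j\|^2,\qquad \mathbb E\|W_{j+1}\|^2\le\tfrac14\mathbb E\|W_j\|^2 .$$
In particular $\mathbb E\|W_j\|^2\le4^{-j}Q$. With $L=\lfloor\varepsilon/(8\rho)\rfloor\geq1$, we have
$$aY=U_1+4\rho\,(T_1+\dots+T_{L-1}+W_L).$$

Multiply by $(1-\varepsilon)/a\le1-\varepsilon/2$. The coefficients on the right then sum to at most $(1-\varepsilon/2)(1+4\rho L)\le1$. Convexity, $\Psi\ge\Psi(0)=0$, and conditional Jensen give
$$\Psi((1-\varepsilon)\overline Y)\le\mathbb E\Big[\Psi(U_1)+4\rho\sum_{j<L}\Psi(T_j)\,\Big|\,z\Big]+4\rho\,\Psi(\overline{W_L}).$$

Let $\mathcal E=\{\|\overline{W_L}\|\le1/(5\kappa)\}$. By Lemma 9 and (8),
$$\mathbb E[\Psi((1-\varepsilon)\overline Y);\mathcal E]\le aE+3\rho Q+\tfrac43\rho Q\le\Big(1-\frac\varepsilon2+\frac{50\rho}\varepsilon\Big)E\le E .$$

Finally, put $t=\varepsilon/\rho\ge100/\varepsilon$. Markov's inequality gives
$$\Pr(\mathcal E^c)\le25\kappa^2Q\,4^{-L}\le10\,t\,4^{-t/8}\kappa^2E\le\kappa^2Ee^{-t/10}.\qquad■$$

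*d) Eliminating the penalty:* As in [1], the penalty enters through the monotonicity of $\partial f$. Put
$$\widehat x=\nabla\Psi(\widehat\theta),\qquad W=\theta^\flat-\theta_*,\qquad x^\flat=x_*+W,\qquad \xi=\tilde z-z .$$
Then $z-\widehat x\in\partial f(\widehat\theta)$ and $\tilde z-x^\flat\in\partial f(\theta^\flat)$. Hence $\langle x^\flat-\widehat x-\xi,\widehat\theta-\theta^\flat\rangle\ge0$. Conditioning on $z$ yields
$$J(\widehat\theta)+\Gamma\le\langle\widehat x,\overline{\theta^\flat}\rangle+\langle\overline{x^\flat},\widehat\theta\rangle,\qquad \Gamma:=\mathbb E[\langle x^\flat-\xi,\theta^\flat\rangle\mid z].\tag{9}$$

**Lemma 12:** Let $\varepsilon$ and $\rho$ be as in Proposition 11, and let $P=\langle\overline{x^\flat},\overline{\theta^\flat}\rangle$. Then $\omega\ge0$, $\Gamma\le P$ and $\mathbb E|P|\le5R$. If $S\ge R$ and $\Pr(\mathcal E^c)\le\min(\varepsilon,\kappa^2S)$, then
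$$(1-\varepsilon)\,\mathbb E[\Gamma;\mathcal E]\ge R-3\varepsilon S-\omega .\tag{10}$$

*Proof.* Apply firm nonexpansiveness of $\operatorname{prox}_f$ to two conditionally independent copies of $\tilde z$. This gives
$$\mathbb E[\langle\xi,\theta^\flat\rangle\mid z]\ge\mathbb E[\|W-\overline W\|^2\mid z]\ge0 .\tag{11}$$
Both $\omega\ge0$ and $\Gamma\le P$ follow.

The case $R=0$ is trivial, so assume $R>0$. For $0<t\le1/(5\kappa)$, Lemma 9 and conjugacy give $\Psi(\theta_*)\ge t\|\theta_*\|-t^2$ and $\phi(x_*)\ge t\|x_*\|-t^2$. Taking $t=\min(\sqrt R,1/(5\kappa))$ shows that $h=\theta_*+x_*$ satisfies
$$\|h\|\le3\sqrt R+5\kappa R .$$
By (C2), $\mathbb E|\langle W,h\rangle|\le\min(\sqrt V,s)\|h\|\le3R+5\rho R$. Since $P=J(\theta_*)+\langle\overline W,h\rangle+\|\overline W\|^2$, we get $\mathbb E|P|\le5R$.

The variable $\langle x^\flat,\theta^\flat\rangle$ has mean $R$. By (C2), its standard deviation is at most $s(\|h\|+2\sqrt V)\le5s\sqrt R+5\rho R$. Therefore
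$$\mathbb E[\langle x^\flat,\theta^\flat\rangle;\mathcal E^c]\le\varepsilon R+5\rho\sqrt{SR}+5\rho R\le2\varepsilon S .$$
Together with (11), this gives $\mathbb E[\Gamma;\mathcal E]\ge R-2\varepsilon S-\omega$, and (10) follows. ■

We can now prove the theorems. Write $\lambda=1-\varepsilon$.

*Proof.* [of Theorem 1] Apply Proposition 11 to $(\Psi,\theta^\flat)$ and to $(\phi,x^\flat)$, and intersect the events. The two values of $E$ sum to $R$, so $\Pr(\mathcal E^c)\le\delta$. Put
$$Z=\Psi(\lambda\overline{\theta^\flat})+\phi(\lambda\overline{x^\flat})-\lambda\Gamma .$$
By (10) with $S=R$, we have $\mathbb E[Z;\mathcal E]\le3\varepsilon R+\omega$. Expanding the divergences and using (9),
$$\mathtt D_\Psi(\lambda\overline{\theta^\flat},\widehat\theta)+\mathtt D_\phi(\lambda\overline{x^\flat},\widehat x)\le\varepsilon J(\widehat\theta)+Z .$$
The Fenchel–Young inequality and $\Gamma\le P$ give $Z\ge\lambda^2P-\lambda P\ge-\varepsilon|P|$. So $Z_+\le Z+\varepsilon|P|$, and $\mathbb E[Z_+;\mathcal E]\le8\varepsilon R+\omega$. ■

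*Proof.* [of Theorem 2] Let $B_0(t)=\phi(\nabla\Psi(t\theta_*))$. This function is nondecreasing, and $\Psi(t\theta_*)/t$ has derivative $B_0(t)/t^2$. Hence, for $a=1\pm\alpha$,
$$\Psi(a\theta_*)/a-\Psi(\theta_*)\le(1-1/a)B_0(a).\tag{12}$$
The analogous inequality holds for $\phi$ and $x_*$.

Apply Proposition 11 to $(\Psi,a\theta^\flat)$ and $(\phi,ax^\flat)$ for $a\in\{1-\alpha,1,1+\alpha\}$, and intersect the six events. For each $a\le1$, the two values of $E$ sum to at most $S$. For $a=1+\alpha$, they sum to at most $2S$ by (12) and its analogue. So $\Pr(\mathcal E^c)\le\delta\le\min(\varepsilon,\kappa^2S)$.

Let $a=1\pm\alpha$. The Fenchel–Young inequality gives
$$\lambda\langle\widehat x,\overline{\theta^\flat}\rangle\le\frac{\phi(\widehat x)+\Psi(\lambda a\overline{\theta^\flat})}{a},\qquad \lambda\langle\overline{x^\flat},\widehat\theta\rangle\le\Psi(\widehat\theta)+\phi(\lambda\overline{x^\flat}).$$
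Substitute these into (9), using $J(\widehat\theta)=\Psi(\widehat\theta)+\phi(\widehat x)$:
$$(1-1/a)\,\phi(\widehat x)\le\varepsilon J(\widehat\theta)+\Psi(\lambda a\overline{\theta^\flat})/a+\phi(\lambda\overline{x^\flat})-\lambda\Gamma .\tag{13}$$
A symmetric inequality holds for $\Psi(\widehat\theta)$. Adding the two at $a=1+\alpha$ shows that $J(\widehat\theta)$ is integrable on $\mathcal E$, because $1-1/a>2\varepsilon$.

Put $\widehat A=\mathbb E[\Psi(\widehat\theta);\mathcal E]$, $\widehat B=\mathbb E[\phi(\widehat x);\mathcal E]$, and
$$\eta_0=\varepsilon(\widehat A+\widehat B)+3\varepsilon S+\omega .$$
Integrate (13) over $\mathcal E$. By Proposition 11, (10) and (12),
$$(1-1/a)\widehat B\le\frac{\Psi(a\theta_*)}a-\Psi(\theta_*)+\frac{a-1}2V+\eta_0\le(1-1/a)B(a)+\eta_0 .$$
Likewise $(1-1/a)(\widehat A-A(a))\le\eta_0$. Since $|1-1/a|\ge2\alpha/3$, all four claimed inequalities hold with error $3\eta_0/(2\alpha)$.

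It remains to bound $\eta_0$. The two upper bounds give $\widehat A+\widehat B\le S+3\eta_0/\alpha$, which implies $\widehat A+\widehat B\le2S+4\omega/\alpha$. Thus $\eta_0\le\alpha^2S/2+6\omega/5$, and $3\eta_0/(2\alpha)\le\eta$. ■

*Proof.* [of Theorem 3] We may assume $E_b<\infty$. By convexity, $g=\mathbb E[\Pi(\tilde z-b)\mid z]$ belongs to $\partial f(0)$. Monotonicity and the Fenchel–Young inequality give
$$\Psi(\widehat\theta)+\phi(\widehat x)\le\langle z-g,\widehat\theta\rangle\le\Psi(\widehat\theta)+\phi(z-g).$$
Since $z-g=\lambda\overline w$, we obtain $\mathtt D_\Psi(\theta_0,\widehat\theta)\le\phi(\lambda\overline w)$. The vector $w$ is $2$-Lipschitz, so Proposition 11 for $\phi$ completes the proof. ■

## Appendix

### A. Details: Log-Concave Families

*Proof.* [of Corollary 4, first assertion and part (a)] The Poincaré inequality tensorizes, so $s^2=c_P/n$ is admissible.

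Condition (C1) comes from integrating strong self-concordance. The link between that property and $c_P$ is due to Laddha, Lee and Vempala [10], and we recall the argument. Let $H_t=\nabla^2\Psi(t\theta)$, and let $X$ be the centered and whitened statistic under $p_{t\theta}$. It is isotropic and log-concave. With $u=H_t^{1/2}\theta$,
$$T:=H_t^{-1/2}H_t'H_t^{-1/2}=\mathbb E[\langle X,u\rangle XX^\top].$$
The Poincaré inequality gives
$$\|T\|_F^2=\operatorname{Cov}(\langle X,u\rangle,X^\top TX)\le2\sqrt{c_P}\,\|u\|\,\|T\|_F .$$

In the affine-invariant metric on positive definite matrices, the distance from $I$ to $H_1$ is $\|\log H_1\|_F$ [16, Ch. 6]. Bounding it by the length of the path $H_t$,
$$\|\log H_1\|_F\le2\sqrt{c_P}\int_0^1\sqrt{\theta^\top H_t\theta}\,dt\le2\sqrt{c_PJ(\theta)} .$$
Since $(h-1)/(h+1)=\tanh(\frac12\log h)$, condition (C1) holds with $\kappa^2=c_P$. Thus $\rho=c_P/\sqrt n$.

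For (a), let $\psi(t)=\Psi(t\theta_*)$. Then $\int_0^1\psi''=J(\theta_*)$, so regularity gives $\psi''\le MJ(\theta_*)$ on $[0,1+\alpha]$. Also $B'(t)=t\psi''(t)+V/2$. The same reasoning applies to $A$. Hence $A+B$ increases by at most $4M\alpha R$ on $[1-\alpha,1+\alpha]$, and $S\le3MR$. The assumption on $n$ implies the hypotheses of Theorem 2, with failure probability at most $\delta$. The total error is at most $4M\alpha R+\alpha S\le7M\alpha R$. ■

### B. Details: The Examples in Section IV

*Proof.* [of Proposition 7] The normalized parameter is $\theta=\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}-I$, and $\Psi(\theta)=\operatorname{tr}\theta-\log\det(I+\theta)$. Let $I+\theta$ have eigenvalues $e^{l_i}$. Then $H$ has eigenvalues $e^{-l_i-l_j}$ for $i\le j$, and $J(\theta)=\sum_i(2\cosh l_i-2)\ge\sum_il_i^2$. Therefore
$$\sum_{i\le j}\tanh^2\frac{l_i+l_j}2\le\sum_{i\le j}\frac{l_i^2+l_j^2}2\le\frac{p+1}2J(\theta).$$
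The noise $z=I-\Sigma_0^{-1/2}S_n\Sigma_0^{-1/2}$ has covariance $(2/n)I$ on symmetric matrices. The Wishart density is log-concave for $n\ge p+1$. Hence $s^2=2c_P/n$ is admissible. ■

*Proof.* [of Proposition 8] Suppose the log-intensities change by $t_i$. Then $H=\operatorname{diag}(e^{t_i})$ and $J=\sum_i\mu_it_i(e^{t_i}-1)$. The quantity $|\tanh(t/2)|$ is bounded both by $|t|/2$ and by $|e^t-1|$. Multiplying these bounds gives (C1).

Let $p_k$ be the Poisson probabilities with mean $\nu\ge1$. Then
$$\frac{p_{k+j}}{p_k}\le\prod_{i=1}^j\Big(1+\frac i\nu\Big)^{-1}\ \ (k\ge\nu),\qquad \frac{p_{k-j}}{p_k}\le\prod_{i=0}^{j-1}\Big(1-\frac i\nu\Big)_+\ \ (k\le\nu).$$
Each right side sums over $j$ to at most $C\sqrt\nu$. So the density $p$ and distribution function $F$ of a smoothed count satisfy $\min(F,1-F)\le C\sqrt\nu\,p$. The one-dimensional Cheeger inequality [17] bounds its Poincaré constant by $4C^2\nu$. Whitening and tensorization show that $s$ is bounded by a universal constant.

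Finally, let $\xi$ be uniform on $[-h/2,h/2]$, and let $g$ be nondecreasing and Lipschitz. Integration by parts gives $\mathbb E\xi g(\xi)\le(h^2/8)\,\mathbb Eg'(\xi)$. Apply this to the $i$th coordinate of $\operatorname{prox}_f$ with $h=\mu_i^{-1/2}$, and sum over $i$. ■

### C. Details: Passing to Gaussian Noise

The next lemma uses Stein kernels, as in [18], and Gaussian interpolation. See [19] for related comparisons between log-concave sums and Gaussian vectors.

**Lemma 13:** Let $z$ be the mean of $n$ independent copies of an isotropic log-concave vector $X$. Let $\varepsilon,\delta\in(0,\frac12]$ and $n\ge C\varepsilon^{-2}\log^3(d/(\varepsilon\delta))$. There is a coupling with $\tilde z\sim\mathcal N(0,(1+\varepsilon)^2I/n)$ such that $\mathbb E[\tilde z\mid z]=z$ with probability at least $1-\delta$.

*Proof.* Put $Z=\sqrt n\,z$, $\sigma=1+\varepsilon/2$ and $\gamma=\varepsilon\delta/(8d)$. Let $G$ be an independent standard Gaussian vector. We first show that
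$$\mathbb Eh(Z)\le\mathbb Eh(\sigma G)+\gamma\quad\text{for every convex 1-Lipschitz }h.\tag{14}$$
By approximation, we may assume that $h$ is smooth with bounded Hessian. We may also assume that $X$ has a smooth potential with Hessian bounded above and below by positive constants (see [11, Section 2]).

Let $P_t$ be the Langevin semigroup of $X$, and let $\iota$ be the identity map. Convexity of the potential and the Poincaré inequality give, respectively [20],
$$\|\nabla P_t\iota\|_{\rm op}\le1,\qquad \mathbb E\|P_t\iota(X)\|^2\le de^{-2t/c_P}.$$
Set $T=c_P\log(4\sqrt d/\gamma)$ and $\tau=\int_0^T\nabla P_t\iota\,dt$. For smooth Lipschitz vector fields $F$, integration by parts gives
$$\mathbb E\langle X-P_T\iota(X),F(X)\rangle=\mathbb E\langle\tau(X),\nabla F(X)\rangle .$$
We have $\|\tau\|_{\rm op}\le T$. Taking $F$ linear shows that $\mathbb E\tau\preceq I$, because $P_T$ is a positive semidefinite operator.

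Let $\tau_n$ be the symmetric part of $\frac1n\sum_i\tau(X_i)$. The matrix Hoeffding inequality [21, Theorem 1.3] gives
$$p_0:=\Pr(\lambda_{\max}(\tau_n)>\sigma^2)\le d\,e^{-n\varepsilon^2/(32T^2)} .$$
For $Z_u=Z\cos u+\sigma G\sin u$ and $u\in[0,\pi/2]$, integration by parts in $G$ and in each $X_i$ yields
$$-\frac{d}{du}\mathbb Eh(Z_u)\le\sin u\cos u\;\mathbb E\langle\tau_n-\sigma^2I,\nabla^2h(Z_u)\rangle+\sqrt d\,e^{-T/c_P}.$$
Conditionally on the $X_i$, we have $\sigma\sin u\,\mathbb E\operatorname{tr}\nabla^2h(Z_u)=\mathbb E\langle G,\nabla h(Z_u)\rangle\le\sqrt d$. Since $\nabla^2h\succeq0$, the first term on the right is at most $T\sqrt d\,p_0$. By the choice of $T$ and $n$, both terms are at most $\gamma/4$. Integrating over $u$ proves (14).

By weak transport duality [22], the infimum of $\mathbb E\|Z-\mathbb E[\sigma G\mid Z]\|$ over couplings equals the supremum of $\mathbb Eh(Z)-\mathbb Eh(\sigma G)$ over convex $1$-Lipschitz $h$. So there is a coupling in which $r=Z-\mathbb E[\sigma G\mid Z]$ satisfies $\mathbb E\|r\|\le2\gamma$.

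Put $t=2\gamma/\delta$. Since $Z$ has a density, the event $\{\|r\|>t\}$ lies in an event $\mathcal B$, determined by $Z$, of probability exactly $\delta$. Let $\mathcal G$ be the sigma-field generated by $\mathcal B$ and $Z1_{\mathcal B^c}$. Then
$$Z^\circ:=\mathbb E[Z\mid\mathcal G]=\mathbb E[\sigma G\mid\mathcal G]+r^\circ,$$
where $r^\circ=\mathbb E[r\mid\mathcal G]$ is centered and $\|r^\circ\|\le t$.

The vector $r^\circ$ is the average of the $d$ vectors $d\,r_i^\circ e_i$. In convex order, each of these is dominated by $dt\operatorname{sign}(G_i)e_i$, and hence by $2dtG=(\varepsilon/2)G$. By convexity, $r^\circ$ is dominated by $(\varepsilon/2)G$, and $Z^\circ$ is dominated by $(1+\varepsilon)G$.

Strassen's theorem [23] gives a standard Gaussian $G'$ with $\mathbb E[(1+\varepsilon)G'\mid Z^\circ]=Z^\circ$. Take $G'$ conditionally independent of $Z$ given $Z^\circ$. Since $Z^\circ=Z$ outside $\mathcal B$, the vector $\tilde z=(1+\varepsilon)G'/\sqrt n$ has the required property. ■

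*Proof.* [of Corollary 4(b)] The Gaussian vector of Lemma 13 satisfies the Poincaré inequality with $s^2=(1+\varepsilon)^2/n$. Proposition 11 does not use the identity $\mathbb E[\tilde z\mid z]=z$, and the proof of Theorem 3 uses it only at the observed value of $z$. It therefore suffices to intersect $\mathcal E$ with the event in Lemma 13. ■
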